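# The bias of convex and k-monotone least squares fits, and optimal rates by averaging in bioassay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging isotonic fits over interlaced subgroups of dosages is known to estimate a twice differentiable dose-response curve at the optimal rate, although the constraint involves only first differences. We show that this doubling occurs for a constraint of every order $k\ge2$. We assume equidistant dosages, not too many subjects per dosage (one is allowed), a curve $F$ bounded away from 0 and 1, and a positive lower bound on $F^{(k)}$. On interior intervals, the average of $k$-monotone least squares fits then attains the minimax MISE (mean integrated squared error) $O(N^{-2\beta/(2\beta+1)})$ for every Hölder smoothness $k<\beta<2k$. The number of subgroups can be chosen from the data. At $\beta=2k$ the rate holds for Normal responses, and up to a logarithmic factor for quantal responses. For $F\in C^{2k}$ we find the leading term of the bias of a single fit, pointwise for Normal responses and in the weak sense for quantal responses. For ordinary convex regression with Normal errors it is a constant multiple of $N^{-4/5}\{(F'')^{-3/5}\}''$. When $F'$ is bounded below, the MISE bounds carry over to the effective dosage curve.

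**Keywords**

Convex regression; $k$-monotone regression; asymptotic bias; effective dosage; divide and conquer; mean integrated squared error

## 1. Introduction

An effective dosage is read off an estimated dose-response curve, and one would like that estimate to rest on qualitative features of the curve instead of a parametric model. A fit under a shape constraint does this, but it gains nothing from extra smoothness. The isotonic fit converges at rate $N^{-1/3}$ where $F'>0$, and the convex fit at rate $N^{-2/5}$ where $F''>0$, however smooth $F$ may be.

Bhattacharya and Lin (2010) found a remedy in the isotonic case. They divided the dosages into interlaced groups, averaged the fits, and obtained the MISE $O(N^{-4/5})$, which is optimal for two derivatives. Their proof uses so many subjects per dosage that, with high probability, the constraint is inactive in every group. In this article we show that averaging takes a constraint of any order $k\ge2$ to smoothness $2k$, and in general no further. We work in the opposite regime, where the constraint does all the smoothing. The case $k=2$ is of direct interest in risk assessment, since many dose-response curves are convex at low doses.

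Suppose $n\ge1$ subjects receive each dosage $x_i=i/m$ ($i=1,\dots,m$). Let $N=mn$, and let $\hat p_i$ be the mean response at $x_i$. Responses are independent with mean $F(x_i)$. In the *quantal model* they are 0–1 valued, and we write $\sigma^2(x)=F(x)(1-F(x))$. In the *Normal model* they are Normal with constant variance $\sigma^2(x)=\sigma_0^2>0$.

Fix an integer $k\ge2$ and constants $\theta,K>0$. For $k<\beta\le2k$, let $\mathcal F(\beta)$ be the class of functions on $[0,1]$ whose Hölder norm of order $\beta$ is at most $K$ and which satisfy

$$F^{(k)}\ge\theta,\qquad \theta\le F\le1-\theta. \tag{1.1}$$

For integer $\beta$, the Hölder condition means that $F^{(\beta-1)}$ is Lipschitz.

Group $j$ ($j=1,\dots,r$) consists of the $x_i$ with $i\equiv j \pmod r$. Within each group, fit the $\hat p_i$ by least squares, subject to the $k$-th differences of the fit being nonnegative. Between consecutive dosages of the group, use the polynomial of degree $2k-1$ through the $2k$ nearest fitted values. Call the resulting curve $\tilde F_j$. Fix $I=[a,b]\subset(0,1)$ and put

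$$\tilde F=\frac1r\sum_{j=1}^r\tilde F_j,\qquad \tilde\zeta_p=a+\mathrm{Leb}\{x\in I:\tilde F(x)<p\}. \tag{1.2}$$

Here $\tilde\zeta_p$ estimates the effective dosage $\zeta_p=F^{-1}(p)$ by the rearrangement device of Dette et al. (2005). We write $\mathrm{MISE}(\tilde F)=E\int_I(\tilde F-F)^2$.

Two numbers govern a single fit:

$$h=(r/N)^{1/(2k+1)},\qquad \delta=nh^{2k}=r/(mh). \tag{1.3}$$

The first is the length over which the fit averages the data. The second is the spacing of a group's dosages in units of $h$. For the rates we assume

$$n=O\big(m^{2k/(2k+1)}\big), \tag{1.4}$$

which ensures that $\delta=O(1)$ whenever $h=O(N^{-1/(4k+1)})$.

The pointwise theory of convex regression is due to Mammen (1991) and Groeneboom et al. (2001). See also Guntuboyina and Sen (2015) and Ghosal and Sen (2017). The difficulties that arise for $k\ge3$ are described, for densities, by Balabdaoui and Wellner (2007) and Balabdaoui et al. (2013). Banerjee et al. (2019) and Shi et al. (2018) showed that averaging accelerates cube root estimators, to an extent determined by their bias. Dai et al. (2020) bounded the bias of isotonic regression by $N^{-\beta/3}$, up to logarithms, for $1\le\beta\le2$. That is the case $k=1$ of our problem, and it is the closest earlier result. Their proof uses the min-max formula and the symmetry of the linearized problem. For $k\ge2$ there is no such formula, and $k$ orders of the bias must be shown to cancel. Ensembles of convex fits were proposed by Hannah and Dunson (2012), and lower bounds on the bias in multivariate convex regression appear in the preprint [14]. We know of no earlier determination of the bias of the univariate fit for any $k\ge2$.

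**Remark 1.1.** If $n$ is bounded, linear interpolation may be used throughout, since its error is $O(h^2\delta^2)=o(h^{2k})$. For $k=2$ each $\tilde F_j$ is then the usual convex least squares estimate, and $\tilde F$ is convex.

The results are in Section 2.

- Theorem 2.1 shows that for $\beta<2k$ a single fit has bias $O(h^\beta)$ in $L_2(I)$, although its standard deviation is of order $h^k$. The optimal MISE follows.
- Theorem 2.2 treats the effective dosage curve and a data-based choice of $r$.
- Theorem 2.3 shows that for $F\in C^{2k}$ and $\delta\to0$ the leading term of the bias of a single fit is
$$\frac{(-1)^k}{2k-1}\,\frac{d^k}{dx^k}\left\{\frac{\text{asymptotic variance at }x}{F^{(k)}(x)}\right\}. \tag{1.5}$$
This holds pointwise in the Normal model and weakly in the quantal model.
- Theorem 2.4 gives confidence limits for $\zeta_p$ from the spread of the group fits. In the quantal model it needs $\beta<2k-k/(2k-1)$.

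For convex curves with four derivatives, averaging thus improves the MISE from $N^{-4/5}$ to $N^{-8/9}$, with a logarithmic factor in the quantal model. Higher order kernels also attain such rates. What is new is that constrained fits attain them when they are merely averaged.

The idea of the proof is as follows. The bias is the $k$-th difference of the mean of a Lagrange multiplier, whose size is $h^{2k}$. We show that the fit depends only on nearby data, and that for Normal noise its mean depends smoothly on the local values of $F^{(k)}$ and $\sigma^2$. The two facts together force the first $k$ terms in an expansion of the bias to vanish. The localization borrows Caccioppoli's inequality, the hole-filling argument of Widman (1971), and the iteration down to a random scale used in stochastic homogenization (Armstrong and Smart (2016)).

## 2. Asymptotic Behavior

Below, $c,C$ are positive constants depending only on $k,\beta,\theta,K,\sigma_0,I$ and an upper bound for $\delta$. Put $\Lambda=1$, except in the quantal model with $\beta=2k$, where $\Lambda=(\log(1/h))^C$.

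**Theorem 2.1.** *Let $k\ge2$, $k<\beta\le2k$, $h\to0$ and $\delta=O(1)$. The following hold uniformly in $F\in\mathcal F(\beta)$ and in $j$.*

*(a) In both models, $\int_I(E\tilde F_j-F)^2=O(\Lambda h^{2\beta})$.*

*(b) One has $\sup_I|E\tilde F_j-F|=O(h^\beta)$ in the Normal model, and also in the quantal model if $\beta<2k-k/(2k-1)$.*

*(c) If (1.4) holds and $r\asymp N^{2(\beta-k)/(2\beta+1)}$, then in both models*
$$\mathrm{MISE}(\tilde F)=O\big(\Lambda N^{-2\beta/(2\beta+1)}\big).$$

The proof needs some notation and five lemmas. For a function $g$ on the lattice $\delta\mathbb Z$, write
$$Dg(x)=\frac{g(x+\delta)-g(x)}{\delta},\qquad D^*g(x)=\frac{g(x-\delta)-g(x)}{\delta},\qquad \int g=\delta\sum_x g(x).$$
Let $\langle f,g\rangle=\int fg$, with norm $\|\cdot\|$, so that $D^*$ is the adjoint of $D$. Let $S(g;J)$ be the largest value of $|\int_{J'}g|$ over subintervals $J'$ of $J$. We omit $J$ when it is the whole domain. By summation by parts, $|\int_Jfg|$ is at most $S(g;J)$ times the sum of $\sup_J|f|$ and the variation of $f$ on $J$.

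Fix a group and one of its dosages $z$, lying in a fixed compact neighborhood of $I$ in $(0,1)$. Put
$$\xi(x)=h^{-k}(\hat p-F)(z+hx),\qquad u(x)=h^{-k}(\tilde F_j-F)(z+hx),$$
$$\kappa(x)=EF^{(k)}(z+hx+h\delta U),\qquad \nu(x)=\sigma^2(z+hx). \tag{2.1}$$
Here $U$ is a sum of $k$ independent uniform variables on $[0,1]$, and $F^{(k)}$ and $\sigma^2$ are continued as constants outside $[0,1]$. Within the group, $\kappa=h^{-k}D^kF(z+h\,\cdot)$. The $\xi(x)$ are independent and centered, with variances $\nu(x)/\delta$.

The *group solution* $u$ minimizes $\|u-\xi\|$ subject to $D^ku\ge-\kappa$. Its Kuhn–Tucker conditions are
$$u-\xi=D^{*k}G,\qquad G\ge0,\qquad \mu:=D^ku+\kappa\ge0,\qquad G\mu=0, \tag{2.2}$$
where $G=0$ at points that carry no constraint.

A *profile* is any map $\pi=(\kappa,\nu)$ from the lattice to $[c_0,1/c_0]^2$. The constant $c_0>0$ is fixed but arbitrary, and other constants may depend on it. The noise $\xi$ will always be either that of a group or independent Normal with variances $\nu/\delta$. In both cases the inequalities of Hoeffding and Doob give
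$$P(S(\xi;J)>t)\le4\exp(-ct^2/|J|)\qquad(|J|\ge\delta). \tag{2.3}$$

We also solve the same minimization problem on the lattice points of $[-R/2,R/2)$, joined into a cycle, for large $R\in\delta\mathbb Z$. This *cyclic solution* satisfies (2.2) too. Since $\int\mu=\int\kappa>0$, we have $\min G=0$, which determines $G$. Also $\int|D^ku|\le2\int\kappa$. Writing $\bar\xi$ for the average of $\xi$, it follows that
$$|D^i(u-\bar\xi)|\le CR^{k-i}\qquad(0\le i<k). \tag{2.4}$$

**Lemma 2.1.** *Let $q\ge1$ and $\rho\ge C_q\delta$. Suppose that on $[x-\rho,x+\rho]$ one has $D^qg\ge-A$, with $A\ge0$, and that the average of $|g|$ there is at most $M$. Then $|D^ig(x)|\le C_q(M\rho^{-i}+A\rho^{q-i})$ for $0\le i<q$.*

*Proof.* By adding $A(\cdot-x)^q/q!$ and rescaling, we may take $A=0$, $x=0$ and $\rho=1$. Then $D^{q-1}g$ is nondecreasing. On $[-1/2,1/2]$ it lies between its averages against smooth weights supported in $[-0.9,-0.6]$ and in $[0.6,0.9]$. These averages are $O(M)$ by summation by parts. Now descend in $i$: on $[-1/2,1/2]$, the function $D^ig$ has oscillation $O(M)$ and a smooth weighted average that is $O(M)$. □

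**Lemma 2.2.** *Consider a cyclic solution of length $R$, or a group solution with $R=1/h$. For $C\le t\le cR$, outside an event of probability $Ce^{-ct}$, the function $G$ vanishes somewhere in $[-t,t]$, and on this interval*
$$G\le Ct^{2k},\qquad |D^iu|\le Ct^{k-i}\quad(0\le i<k).$$
*Each moment of $G(0)$ and of $D^iu(0)$, $i<k$, is bounded uniformly in $\delta$ and in large $R$.*

*Proof.* Let $v$ solve $D^{*k}v=\xi$ and vanish at $k$ consecutive points including the origin. Put $w=G+v$, so that $u=D^{*k}w$. Write $A_g(\ell)=\ell^{-2k}\sup_{|x|\le\ell}|g(x)|$. We claim that for a small constant $\alpha$ and all $\ell\ge C(\alpha)$,
$$A_w(\ell)\le\alpha\ \text{ and }\ A_v(\ell)\le\alpha^2\quad\Longrightarrow\quad A_w(\ell/4)\le\alpha. \tag{2.5}$$

Divide $x$ by $\ell$, divide $u,\xi$ by $\ell^k$, and divide $G,v,w$ by $\ell^{2k}$. This preserves (2.2), makes $\ell=1$, and makes the mesh as small as we wish. Put $\rho=\alpha^{1/(2k)}$. Since $(-1)^kD^{2k}w\ge-C$, Lemma 2.1 gives
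$$|D^iw|\le C\rho^{2k-i}\quad\text{on }[-7/8,7/8]\qquad(0\le i<2k). \tag{2.6}$$
Let $0\le\chi\le1$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. The function $w_1=w-\alpha^2$ is nonpositive where $\mu>0$, and $w_1\ge G-2\alpha^2$. Hence
$$\langle u,D^{*k}(\chi^2w_1)\rangle=\int\chi^2w_1(\mu-\kappa)\le-c\int\chi^2G+C\alpha^2.$$
By Leibniz's rule and (2.6),
$$D^{*k}(\chi^2w_1)=\chi^2u+O(\chi\rho^{k+1}+\rho^{k+2}).$$
As $|u|\le C\rho^k$, completing the square shows that the inner product is at least $-C\rho^{2k+2}$. Therefore $\int_{-1/2}^{1/2}|w|\le C\rho^{2k+2}$. Average over intervals of length $\rho^{3/2}$ and use $|Dw|\le C\rho^{2k-1}$. This gives $|w|\le C\alpha\rho^{1/2}$ on $[-1/4,1/4]$, which proves (2.5) for small $\alpha$.

In the same units, suppose $\mu$ vanished throughout $[-1/8,1/8]$. Then $D^ku\le-c$ there, and testing against a smooth weight would give $|u|\ge c$ at some point of that interval. For small $\alpha$ this contradicts (2.6). So $G$ has a zero in $[-1/8,1/8]$.

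We start the iteration at $\ell_0=c_1R$, where $[-3\ell_0,3\ell_0]$ lies in the domain. Since $A_v(\ell)\le C\ell^{-k-1}S(\xi;[-2\ell,2\ell])$, (2.3) shows that $A_v(\ell)\le\alpha^2$ for all $\ell=4^{-i}\ell_0\ge2t$, outside an event of probability $Ce^{-ct}$. Summing the first relation in (2.2) $k$ times gives
$$\sup G\le C\{R^{k-1/2}\|u\|+R^{k-1}S(\xi)\}. \tag{2.7}$$
To obtain $A_w(\ell_0)\le\alpha$, it thus suffices to show that for each fixed $\varepsilon>0$ one has $\|u\|^2\le\varepsilon R^{2k+1}$ outside an event of probability $Ce^{-cR}$. By (2.3) we may assume that $S(\xi)/R^{k+1}$ is as small as we wish.

Since zero is feasible, $\|u\|^2\le\langle\xi,u\rangle$. On the cycle, (2.4) bounds this by $CR^kS(\xi)+S(\xi)^2/R$, which is enough.

For a group, $\|u\|\le\|\xi\|$. Moreover $\int_J\xi^2\le C|J|R^{2k}$ when $J$ is the whole domain or one of its two end pieces of length $\eta R$. This always holds in the quantal model, and it fails with probability at most $Ce^{-c\eta R}$ in the Normal model. The end pieces therefore contribute at most $C\eta^{1/2}R^{2k+1}$ to $\langle\xi,u\rangle$. Elsewhere Lemma 2.1 gives $|u|+R|Du|\le C_\eta R^k$, so the rest contributes at most $C_\eta R^kS(\xi)$. Choosing $\eta$ small gives the required bound.

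Now iterate (2.5) until $2t\le\ell<8t$, and apply (2.6) at that scale. This proves the first assertion. Finally, (2.4), (2.7) and Lemma 2.1 bound each moment of $G(0)$ and $D^iu(0)$ by a power of $R$. Together with the tail bound for $t\le cR$, this proves the second. □

**Lemma 2.3.** *Let $(u,G)$ and $(u',G')$ be two solutions to which Lemma 2.2 applies at each point of $[-T,T]$, with $T\ge C$. If their data $(\xi,\kappa)$ agree on this interval, then*
$$E|u(0)-u'(0)|^2+E|G(0)-G'(0)|^2\le Ce^{-c\sqrt T}.$$

*Proof.* Apply Lemma 2.2 with $t=\sqrt T$ at $O(\sqrt T)$ centers. In view of the moment bounds, the exceptional event may be ignored. On $[-T/2,T/2]$, then, $u,u',Du,Du'$ are bounded by $T^C$, and each of $G,G'$ has a zero in every subinterval of length $4t$. Rescale as before so that $4t$ becomes the unit of length. Put $w=G-G'$ and $e=u-u'$. By (2.2),
$$e=D^{*k}w,\qquad wD^ke=(G-G')(\mu-\mu')\le0. \tag{2.8}$$

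Every unit interval contains a point where $w\ge0$ and a point where $w\le0$. So an interval $J$ of length $2k+1$ contains points $y_0<\dots<y_k$, at least one unit apart, with $(-1)^iw(y_i)\ge0$. Let $M$ be the $L_2$ norm of $e$ on the unit neighborhood of $J$. By Taylor's formula, $w=P+w_1$ on $J$, where $P$ is a polynomial of degree less than $k$ and $|D^iw_1|\le CM$ for $i<k$.

The $k$-th divided difference of $w$ at the $y_i$ is therefore $O(M)$. All its terms have the same sign, so each $w(y_i)$ is $O(M)$. This bounds $P$, and we get
$$\sup_J|D^iw|\le CM\qquad(0\le i<k). \tag{2.9}$$

Let $W(\ell)=\int_{-\ell}^{\ell}e^2$. Multiply the inequality in (2.8) by a smooth nonnegative cutoff that equals one on $[-\ell,\ell]$ and vanishes outside $[-\ell-1,\ell+1]$. Summing by parts and using (2.9),
$$W(\ell-3)\le C\{W(\ell+2k+2)-W(\ell-3)\}.$$
Thus $W(\ell-3)\le\frac{C}{C+1}W(\ell+2k+2)$. After $c\sqrt T$ iterations, $W(2k+2)\le Ce^{-c\sqrt T}$. Now (2.9) bounds $w(0)$, and the bound on $De$ gives the assertion for $e(0)$. □

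Let $\pi$ be a profile on the whole lattice, and let the noise be Normal. By Lemma 2.3, the cyclic solutions converge at each point in mean square as $R\to\infty$. The limit $(u_\pi,G_\pi)$ does not depend on where the cycles are centered. Put
$$B(\pi)=Eu_\pi(0),\qquad \Gamma(\pi)=EG_\pi(0).$$
Taking means in (2.2) gives
$$B(\pi(x+\cdot))=D^{*k}_x\,\Gamma(\pi(x+\cdot)),\qquad 0\le\Gamma\le C. \tag{2.10}$$

To study $B$, we decompose a cyclic solution by scales. Take $R=2^L\delta$, and write $\lesssim$ for an inequality up to a factor $CR^C$. Outside $[-R/4,R/4)$, replace $\kappa$ by the constant that makes its average over the cycle equal to $\kappa_0=1/c_0$. The modified function equals $\kappa_0+D^kg$, where $g$ has mean zero and is an affine function of $\kappa$. Both $g$ and the linear part of this map are $\lesssim1$ in the supremum norm. The solution on this *modified cycle* is
$$u=\Pi(y)-g+\bar\xi,\qquad y=\xi+g, \tag{2.11}$$
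where $\Pi$ is the projection onto the compact convex set $\mathcal C=\{f:\int f=0,\ D^kf\ge-\kappa_0\}$.

For $0\le i\le L$, cut $[-R/2,R/2)$ into $2^i$ equal blocks. Let $Q_i$ be the orthogonal projection onto the space $\mathcal V_i$ of functions that are polynomials of degree less than $k$ on each block. Then $\dim\mathcal V_i\le k2^i$, and $Q_L$ is the identity. Define
$$H_i(y)=\max_{f\in\mathcal C}\{\langle y,Q_if\rangle-\|f\|^2/2\},\qquad \Delta_i=H_i-H_{i-1},\qquad H_{-1}=0.$$
Each $H_i$ is convex and continuously differentiable, with gradient $Q_i\Pi Q_i$. Hence
$$\Pi=\sum_{i=0}^L\nabla\Delta_i, \tag{2.12}$$
where $\Delta_i$ depends only on $Q_iy$, and $\nabla\Delta_i\in\mathcal V_i$.

Let $f\in\mathcal C$. On a block $J$ of length $\ell$, the supremum and the variation of $f-Q_if$ are at most $C\ell^{k-1}\int_J|D^kf|$. This follows from Taylor's formula and the equivalence of norms on polynomials. Since $\int|D^kf|\le CR$, we obtain
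$$|H_L(y)-H_i(y)|\lesssim2^{-i(k-1)}\max_JS(y;J),$$
the maximum being over the blocks of level $i$. Also $|H_0(y)|\lesssim S(y)$. By (2.3),
$$\{E\Delta_i(y)^2\}^{1/2}\lesssim(i+1)^{1/2}\,2^{-i(k-1/2)}. \tag{2.13}$$

Next, $|Df|\lesssim1$ because $k\ge2$. So $Q_if$ has slope $\lesssim1$ within blocks and jumps $\lesssim2^{-i}$ between them. There is thus a nonrandom function $\omega_i$ such that
$$|Q_if|\lesssim1,\qquad |DQ_if|\le\omega_i,\qquad \int\omega_i\lesssim1\qquad(f\in\mathcal C). \tag{2.14}$$

**Lemma 2.4.** *The following bounds hold uniformly in bounded $\delta$, with $\lambda=\log(3+1/\delta)$.*

*(a) $|B(\pi)-B(\pi')|\le C\sup_x(1+|x|)^{-k-1}|\pi(x)-\pi'(x)|$.*

*(b) Let $\varphi:\mathbb R\to[c_0,1/c_0]^2$ have its first $k+2$ derivatives bounded by $C$. Put $\Phi(t,s)=B(\varphi(s+t\,\cdot))$ for $|t|\le1$. Then*
$$|\Phi(t,s)|\le C_q|t|^q\quad(0<q<k),\qquad |\Phi(t,s)|\le C\lambda^C|t|^k.$$
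*If the second component of $\varphi$ is constant, then $\Phi(t,s)=t^k\Phi_k(s)+O(|t|^{k+1})$, where $\Phi_k$ is bounded and Lipschitz.*

*Proof.* Let $B_R(\pi)=Eu(0)$ on the modified cycle with Normal noise. Evaluation at the origin is represented on $\mathcal V_i$ by a vector $e_i$ with $\|e_i\|\lesssim2^{i/2}$. The vector $Q_iy$ has a Normal density $\phi_\pi$ on $\mathcal V_i$, with mean $Q_ig$ and covariance $Q_i\nu Q_i$. Both are affine in $\pi$, and the eigenvalues of the covariance lie in $[c_0,1/c_0]$. Integrating by parts,
$$E\nabla\Delta_i(y)(0)=-\int_{\mathcal V_i}\Delta_i\,\partial_{e_i}\phi_\pi. \tag{2.15}$$

Differentiate (2.15) $q$ times in $\pi$, in directions of supremum norm at most one. Three kinds of derivatives of $\log\phi_\pi$ occur.

- A first derivative in the covariance is a centered quadratic form, with moment norms $O(2^{i/2})$.
- A higher derivative in the covariance alone has moment norms $O(2^i)$.
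- A derivative involving the mean or $e_i$ is affine in the Normal vector. Its moment norms are bounded by a constant times the product of the norms of those directions.

Hence $\partial_\pi^q\partial_{e_i}\phi_\pi/\phi_\pi$ has $L_2(\phi_\pi)$ norm $\lesssim2^{i(q+1)/2}$. By (2.11)–(2.13) and the Cauchy–Schwarz inequality,
$$\|B_R\|_{C^q}\lesssim\sum_{i=0}^L(i+1)^{1/2}\,2^{i(q+2-2k)/2}. \tag{2.16}$$
Interpolating each term between integer orders extends (2.16) to Hölder norms of fractional order. The sum is bounded if $q<2k-2$, and in particular if $q<k$. For $q=k+1/\lambda$ it is $\lesssim\lambda^{3/2}$, because $2^L=R/\delta$. If $\nu$ is held fixed, the factor $2^{iq/2}$ is absent and the sum is bounded for every $q$.

Lemma 2.3 gives $|B_{2R}-B_R|\le Ce^{-c\sqrt R}$ and $B_R\to B$. As $c_0$ is arbitrary, all these bounds hold on a fixed neighborhood of the profiles under consideration. Apply the interpolation inequality for Hölder norms along lines, where its constants do not depend on the dimension. This yields
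$$\|B_{2R}-B_R\|_{C^q}\le C_qe^{-c_q\sqrt R}\quad(q<k),\qquad \|B_{2R}-B_R\|_{C^k}\lesssim\lambda^{3/2}e^{-c\sqrt R/\lambda}. \tag{2.17}$$
The first bound holds for every $q$ when $\nu$ is held fixed.

The difference $B_{2R}-B_R$ involves the profile only on $[-R,R]$. Summing (2.17) over dyadic $R$ with $q=1$ proves (a). Composition with $(t,s)\mapsto\varphi(s+t\,\cdot)$ costs only a power of $R$. So the same summation gives $\|\Phi\|_{C^q}\le C_q$ for $q<k$ and $\|\Phi\|_{C^k}\le C\lambda^C$. For constant variance it gives $\|\Phi\|_{C^{k+1}}\le C$.

It remains to show that $\partial_t^i\Phi(0,s)=0$ for $i<k$. Shifting the profile $\varphi(s+t\,\cdot)$ by $x$ replaces $s$ by $s+tx$. Hence, for smooth compactly supported $\psi$, (2.10) gives
$$\int\psi(s)\Phi(t,s)\,ds=t^k\int\psi^{(k)}(s)\,\Gamma(\varphi(s+t\,\cdot))\,ds+O(|t|^{k+1}). \tag{2.18}$$
Keep $\delta$ fixed and let $t\to0$. The right side is $O(|t|^k)$, so $\int\psi(s)\,\partial_t^i\Phi(0,s)\,ds=0$ for $i<k$ and every $\psi$. These derivatives are continuous in $s$, so they vanish. Taylor's formula now proves (b). □

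The next lemma passes from Normal to quantal responses.

**Lemma 2.5.** *Form a modified cycle of length $R\le c/h$ from the profile of a group. Let $u$ be its solution for the quantal noise $\xi$, and $u'$ its solution for Normal noise $\xi'$ with the same variances. Then*
$$\|Eu-Eu'\|\lesssim h^k\log^2(1/h).$$

*Proof.* We use the following case of a theorem of Sakhanenko (1984). Independent centered variables $X_l$ with $|X_l|\le1$ can be coupled with independent centered Normal variables $X_l'$ of the same variances so that, for an absolute constant $c$,
$$E\exp\Big(c\max_s\Big|\sum_{l\le s}(X_l-X_l')\Big|\Big)\le1+\Big(\sum_l EX_l^2\Big)^{1/2}.$$
Apply this to the $Rh^{-2k}$ individual centered responses, each of which enters $\int\xi$ with weight $h^k$. We get
$$\{ES(\xi-\xi')^2\}^{1/2}\le Ch^k\log(1/h). \tag{2.19}$$
Also, for any square integrable random variable $X$, Bessel's inequality gives
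$$\|E(\xi X)\|\le C(EX^2)^{1/2}. \tag{2.20}$$

Fix $x$, and put $\tau=h^k/\delta$. Let $\xi^-$ be the value of $\xi(x)$ when the first response at that dosage is replaced by zero. Then $\xi(x)$ is either $\xi^-$ or $\xi^-+\tau$. For any function $f$,
$$E\{\xi(x)f(\xi(x))\}=h^{-k}\nu(x)\,E\{f(\xi^-+\tau)-f(\xi^-)\}. \tag{2.21}$$

Put $U_i=\nabla H_i(y)$, and apply (2.21) to $H_i$ with the other coordinates fixed. It shows that $E\{\xi(x)H_i(y)\}/\nu(x)$ is the expected average of $U_i(x)$ as $\xi(x)$ runs over $[\xi^-,\xi^-+\tau]$. By convexity, $U_i(x)$ is nondecreasing in $\xi(x)$. So a second application of (2.21), now to $U_i(x)$, gives
$$\big|EU_i(x)-E\{\xi(x)H_i(y)\}/\nu(x)\big|\le h^kE\{\xi(x)U_i(x)\}/\nu(x).$$
Furthermore,
$$|E\{\xi(x)U_i(x)\}|\le|E\{\xi(x)U_i(0)\}|+\int|E\{\xi(x)DU_i(x')\}|\,dx'.$$
By Minkowski's inequality, (2.20) and (2.14), the norm of the right side as a function of $x$ is $\lesssim1$. Since $\nabla\Delta_i\in\mathcal V_i$, we conclude that
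$$\big\|E\nabla\Delta_i(y)-Q_i\big(\nu^{-1}E\{\xi\Delta_i(y)\}\big)\big\|\lesssim h^k.$$
For $y'=\xi'+g$ the corresponding difference is zero, by Gaussian integration by parts. Up to an error of norm $\lesssim h^k$, therefore, $E\nabla\Delta_i(y)-E\nabla\Delta_i(y')$ equals
$$Q_i\big(\nu^{-1}E\{\xi(\Delta_i(y)-\Delta_i(y'))\}\big)+E\big\{\Delta_i(y')\,Q_i(\nu^{-1}(\xi-\xi'))\big\}. \tag{2.22}$$

By (2.14), $|\Delta_i(y)-\Delta_i(y')|\lesssim S(\xi-\xi')$. So (2.19) and (2.20) show that the first term of (2.22) has norm $\lesssim h^k\log(1/h)$.

For the second term, a unit vector of $\mathcal V_i$ has supremum and variation $\lesssim2^i$, and $1/\nu$ has bounded variation. Thus $\|Q_i(\nu^{-1}(\xi-\xi'))\|\lesssim2^iS(\xi-\xi')$. As $k\ge2$, (2.13) absorbs the factor $2^i$, and the second term obeys the same bound as the first.

Sum over $i\le L\le C\log(1/h)$ and use (2.11) and (2.12). □

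*Proof of Theorem 2.1.* The profile (2.1) has the form $\pi(x)=\pi^0(z+hx)$, where $\pi^0$ is Hölder of order $\beta-k$ near $z$. Let $\varphi$ agree near $z$ with the Taylor polynomial of $\pi^0$, and be smoothly cut off to the constant $\pi^0(z)$ outside a small fixed neighborhood. Then
$$|\pi(x)-\varphi(z+hx)|\le C|hx|^{\beta-k}.$$
Since $\delta\ge h^{2k}$, Lemma 2.4 with $t=h$ gives, uniformly in $z$,
$$|B(\pi)|\le C\Lambda h^{\beta-k}. \tag{2.23}$$

In the Normal model, Lemma 2.3 shows that the group solution has $Eu(0)=B(\pi)+O(h^k)$. So the bias at $z$ is $O(h^\beta)$.

In the quantal model, take a modified cycle with $R\asymp\log^3(1/h)$, and let $d$ be the difference of means in Lemma 2.5. By Lemma 2.3 the group solution satisfies
$$Eu(x)=B(\pi(x+\cdot))+d(x)+O(h^k)\qquad(|x|\le R/8),$$
and $\|d\|\le h^k\log^C(1/h)$. Cover a neighborhood of $I$ by such windows and use (2.23). The mean square of the bias over the group's dosages in this neighborhood is then $O(\Lambda h^{2\beta})$.

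For a pointwise bound, note that $|D^{k-1}d|\lesssim1$ by (2.4). Lemma 2.1 with $q=k-1$ gives
$$|d(0)|\lesssim\rho^{-1/2}\|d\|+\rho^{k-1}\qquad(0<\rho\le1).$$
For $\rho<C\delta$ this follows instead from $|d(0)|\le\delta^{-1/2}\|d\|$. With $\rho=h^{2k/(2k-1)}$, the contribution of $d$ to the bias is at most $h^{2k-k/(2k-1)}\log^C(1/h)$.

Interpolation between dosages uses $2k$ bounded weights that sum to one. It reproduces $F$ and $F'$ with errors $O((h\delta)^\beta)$ and $O((h\delta)^{\beta-1})$. This proves (a) and (b). Together with Lemma 2.2, it also gives
$$E|\tilde F_j(x)-F(x)|^4\le Ch^{4k},\qquad E|\tilde F_j'(x)-F'(x)|^2\le Ch^{2k-2}\qquad(x\in I), \tag{2.24}$$
where derivatives are taken from the right.

The groups are independent, and $h^{2k}/r=1/(Nh)$. Therefore
$$\mathrm{MISE}(\tilde F)\le C\{\Lambda h^{2\beta}+1/(Nh)\}.$$
The choice of $r$ in (c) makes $h\asymp N^{-1/(2\beta+1)}$, which proves (c). □

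Next we consider the effective dosage curve and the choice of $r$. For $r=2,4,8,\dots$ up to $N^{2k/(4k+1)}$, let $\tilde F^{[r]}$ be the average of the $\tilde F_j$ over odd $j$. These averages use only the $x_i$ with odd $i$. Let $\hat r$ minimize the sum of $(\hat p_i-\tilde F^{[r]}(x_i))^2$ over even $i$ with $x_i\in I$.

**Theorem 2.2.** *Let $k\ge2$, $k<\beta\le2k$ and $F\in\mathcal F(\beta)$, and assume (1.4). In both models the following hold.*

*(a) The estimate $\tilde F^{[\hat r]}$, which does not use $\beta$, $\theta$ or $K$, satisfies the bound of Theorem 2.1(c).*

*(b) If $F'\ge\theta$ on $I$, then $E\int_{F(a)}^{F(b)}(\tilde\zeta_p-\zeta_p)^2dp$ satisfies the same bound. Here $\zeta_p$ is the solution of $F(x)=p$ in $I$, and $\tilde\zeta_p$ may be computed from the estimate in Theorem 2.1(c) or from $\tilde F^{[\hat r]}$.*

*Proof.* (a) Write $(f,g)_m=m^{-1}\sum f(x_i)g(x_i)$, the sum being over even $i$ with $x_i\in I$, and let $|\cdot|_m$ be the corresponding norm. Fix a candidate $r\asymp N^{2(\beta-k)/(2\beta+1)}$. The proof of Theorem 2.1(c) applies to $\tilde F^{[r]}$, which averages $r/2$ fits. By the definition of $\hat r$,
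$$|\tilde F^{[\hat r]}-F|_m^2\le|\tilde F^{[r]}-F|_m^2+2Z\,|\tilde F^{[\hat r]}-\tilde F^{[r]}|_m.$$
Here $Z$ is the largest value of $|(\hat p-F,f)_m|/|f|_m$ over the nonzero differences $f=\tilde F^{[r']}-\tilde F^{[r]}$. There are $O(\log N)$ of these. Conditioning on the odd dosages gives $EZ^2\le C(\log N)/N$. Hence
$$E|\tilde F^{[\hat r]}-F|_m^2\le CE|\tilde F^{[r]}-F|_m^2+C(\log N)/N.$$

Each of $|f|_m^2$ and $\int_If^2$ is at most $C$ times the other plus $Cm^{-2}\int_I(f')^2$. By (2.24), the expectation of this extra term, summed over all candidates, is $O(m^{-2}\log N)=O((\log N)/N)$. This proves (a).

(b) Let $A_p$ be the set of $x\in I$ at which exactly one of $\tilde F(x)$ and $F(x)$ is below $p$. Then
$$(\tilde\zeta_p-\zeta_p)^2\le\mathrm{Leb}(A_p)^2\le4\int_{A_p}|x-\zeta_p|\,dx\le\frac4\theta\int_{A_p}|F(x)-p|\,dx.$$
If $x\in A_p$, then $p$ lies between $F(x)$ and $\tilde F(x)$. Integrating over $p$ therefore gives the bound $(2/\theta)\int_I(\tilde F-F)^2$. □

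We now identify the leading terms of the variance and the bias. They show that the order $2k$ cannot in general be exceeded.

**Theorem 2.3.** *For each $k\ge2$ there is a constant $\gamma_k\in(0,\infty)$, depending only on $k$, with the following properties. Fix $F\in\mathcal F(\beta)$, $k<\beta\le2k$, let $\delta\to0$, and put*
$$V(x)=\gamma_k\{\sigma^{4k}(x)\,F^{(k)}(x)^2\}^{1/(2k+1)}.$$
*All limits below are uniform in $j$.*

*(a) In both models, $h^{-2k}\,\mathrm{Var}\,\tilde F_j(x)\to V(x)$ for each $x\in I$.*

*(b) Suppose also that $F\in C^{2k}[0,1]$, and put*
$$\mathcal B=\frac{(-1)^k}{2k-1}\Big(\frac{V}{F^{(k)}}\Big)^{(k)}.$$
*In the Normal model, $h^{-2k}\{E\tilde F_j(x)-F(x)\}\to\mathcal B(x)$ for each $x\in I$. In both models, $h^{-2k}\int\psi\,(E\tilde F_j-F)\to\int\psi\mathcal B$ for each smooth $\psi$ supported in $I$.*

*(c) If $F\in C^{2k}[0,1]$ and $\mathcal B$ is not identically zero on $I$, then in both models $\liminf N^{4k/(4k+1)}\mathrm{MISE}(\tilde F)>0$ for every choice of $r$ with $\delta\to0$.*

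*Proof.* Note that $\delta\to0$ implies $h\to0$. Consider profiles that converge, uniformly on bounded sets, to a constant $(\kappa,\nu)$. We first show that
$$Eu(0)^2\to V_0=\gamma_k(\nu^{2k}\kappa^2)^{1/(2k+1)},\qquad EG(0)\to\Gamma_0=\frac{V_0}{(2k-1)\kappa}, \tag{2.25}$$
both for group solutions and for $(u_\pi,G_\pi)$.

Take unmodified cycles whose lengths tend to a fixed $R$. By the invariance principle and Skorokhod's representation, we may assume that the running integrals of $\xi$ converge uniformly to $\sqrt\nu\,Z$, where $Z$ is a Brownian motion. The limiting problem is to maximize $\sqrt\nu\int f\,dZ-\frac12\int f^2$ over periodic $f$ with $f^{(k)}\ge-\kappa$ in the sense of distributions. The first integral is defined by parts.

Feasible lattice functions are uniformly Lipschitz, and their uniform limits are feasible for the limiting problem. Conversely, by mollifying and shrinking, every feasible $f$ is a uniform limit of feasible lattice functions. The objectives converge along such sequences. By strict concavity, $u$ converges uniformly to the unique maximizer.

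Then $G$ also converges uniformly, since it is obtained from $u-\xi$ by $k$ periodic summations and the condition $\min G=0$. Lemma 2.2 gives convergence of the moments. Letting $R\to\infty$ and using Lemma 2.3, we see that the limits $V_0$ and $\Gamma_0$ exist and depend only on $(\kappa,\nu)$.

To compute them, take constant profiles and Normal noise. Put $\ell=(\nu/\kappa^2)^{1/(2k+1)}$. Dividing $x$, $u$ and $G$ by $\ell$, $\kappa\ell^k$ and $\kappa\ell^{2k}$ reduces the problem to $\kappa=\nu=1$. So $V_0$ and $\kappa\Gamma_0$ are both constant multiples of $(\nu^{2k}\kappa^2)^{1/(2k+1)}$.

On a cycle, (2.2) shows that every $f$ with $D^kf\ge-\kappa'$ satisfies
$$\langle\xi,f\rangle-\|f\|^2/2\le\|u\|^2/2+\kappa'\int G,$$
with equality for $f=u$ and $\kappa'=\kappa$. Maximize over $f$, take means, divide by $R$ and pass to the limit. For $e(\kappa)=V_0/2+\kappa\Gamma_0$ this gives
$$e(\kappa')\le e(\kappa)+(\kappa'-\kappa)\Gamma_0\qquad\text{for all }\kappa'>0.$$
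As $e$ is a multiple of $\kappa^{2/(2k+1)}$, it follows that $\kappa\Gamma_0=\kappa e'(\kappa)=2e(\kappa)/(2k+1)$. That is, $(2k-1)\kappa\Gamma_0=V_0$. For $k=1$ a relation of this type is known for Brownian motion with parabolic drift (see Janson (2013)).

To see that $\gamma_k>0$, take disjoint unit translates $\psi_l$ of a smooth bump. The function $f=\varepsilon\sum_l\mathrm{sign}\langle\xi,\psi_l\rangle\,\psi_l$ is feasible for small $\varepsilon$, and it shows that $e\ge c\varepsilon-C\varepsilon^2>0$. This proves (2.25).

(a) Apply (2.25) at a dosage of the group nearest to $x$. By Lemma 2.2, interpolation changes $u(0)$ by $o(1)$ in mean square. The bias is $o(h^k)$ by Theorem 2.1(b), applied with a smoothness index slightly above $k$.

(b) The interpolant of values $f(z)$ has the form $\sum_zf(z)A((x-z)/(h\delta))$ on $I$, where $A$ is a fixed compactly supported function with integral one. It reproduces $F$ with error $o(h^{2k})$. Insert $Eu=D^{*k}EG$ and sum by parts to get
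$$h^{-2k}\int\psi\,(E\tilde F_j-F)=h\delta\sum_z\psi^{(k)}(z)\,EG_z+o(1),$$
where $G_z$ is the multiplier at the dosage $z$. By (2.25) and bounded convergence, the limit is $(2k-1)^{-1}\int\psi^{(k)}V/F^{(k)}=\int\psi\mathcal B$.

For the pointwise statement, let $P$ be the Taylor polynomial of degree $k$ of $F^{(k)}$ at $x$, cut off as in the proof of Theorem 2.1. Put $\varphi(s)=(EP(s+h\delta U),\sigma_0^2)$. For a dosage $z=x+O(h\delta)$, Lemmas 2.3 and 2.4 give
$$Eu(0)=\Phi(h,z)+o(h^k)=h^k\{\Phi_k(z)+o(1)\}.$$
By (2.18) with $t=h$, and by (2.25), $\Phi_k$ converges weakly to $(-1)^k(d/ds)^k\Gamma_0(P(s),\sigma_0^2)$. The $\Phi_k$ are uniformly Lipschitz, so the convergence is locally uniform. The limit equals $\mathcal B(x)$ at $s=x$. Interpolation completes the proof of (b).

(c) By (a) and Fatou's lemma, the integrated variance of $\tilde F$ is eventually at least $c/(Nh)$. Choose $\psi$ with $\int\psi\mathcal B\ne0$. By (b) and the Cauchy–Schwarz inequality, the integrated squared bias is eventually at least $c_Fh^{4k}$, with $c_F>0$. The sum of the two is at least a positive multiple of $N^{-4k/(4k+1)}$. □

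The last theorem gives confidence limits for $\zeta_p$ that require neither $\gamma_k$ nor an estimate of $F^{(k)}$. Let $s^2(x)$ be the sample variance of $\tilde F_1(x),\dots,\tilde F_r(x)$.

**Theorem 2.4.** *Let $k\ge2$ and $F\in\mathcal F(\beta)$, where $k<\beta\le2k$ in the Normal model and $k<\beta<2k-k/(2k-1)$ in the quantal model. Assume (1.4), $F'\ge\theta$ on $I$, and $a<\zeta_p<b$. If $r\to\infty$ and $r=o(N^{2(\beta-k)/(2\beta+1)})$, then*
$$\sqrt{Nh}\,(\tilde\zeta_p-\zeta_p)\xrightarrow{\mathcal L}N\Big(0,\frac{V(\zeta_p)}{F'(\zeta_p)^2}\Big),\qquad \frac{\sqrt r\,\tilde F'(\tilde\zeta_p)(\tilde\zeta_p-\zeta_p)}{s(\tilde\zeta_p)}\xrightarrow{\mathcal L}N(0,1).$$

*Proof.* The assumptions give $Nh^{2\beta+1}\to0$ and $\delta\to0$. The variables $X_j=h^{-k}(\tilde F_j(\zeta_p)-p)$ are independent. Their fourth moments are bounded by (2.24), their variances tend to $V(\zeta_p)$ by Theorem 2.3(a), and their means are $O(h^{\beta-k})=o(r^{-1/2})$ by Theorem 2.1(b). Lyapunov's theorem and Chebyshev's inequality give
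$$\sqrt{Nh}\,(\tilde F(\zeta_p)-p)\xrightarrow{\mathcal L}N(0,V(\zeta_p)),\qquad h^{-2k}s^2(\zeta_p)\xrightarrow{P}V(\zeta_p).$$

Apply Lemma 2.2 with $t=\log^2N$ at every dosage near $I$. It shows that $\max_j\sup_I|\tilde F_j'-F'|\to0$ in probability. With probability tending to one, therefore, $\tilde F$ is increasing on $I$ and $\tilde F(\tilde\zeta_p)=p$. Moreover
$$\tilde\zeta_p-\zeta_p=-\frac{\tilde F(\zeta_p)-p}{F'(\zeta_p)+o_p(1)}.$$
This proves the first limit. The second follows because $\tilde F'(\tilde\zeta_p)\to F'(\zeta_p)$ in probability and $s(\tilde\zeta_p)-s(\zeta_p)=O_p(|\tilde\zeta_p-\zeta_p|)=o_p(h^k)$. □

**Remark 2.1.** The rate $N^{-2\beta/(2\beta+1)}$ is minimax over $\mathcal F(\beta)$, provided some member of the class satisfies its defining inequalities strictly. Add to that member disjoint bumps of width $w=N^{-1/(2\beta+1)}$ and height $\pm\varepsilon w^\beta$. For small $\varepsilon$ the resulting curves stay in the class, and changing one sign costs a Kullback–Leibler divergence $O(\varepsilon^2)$. Assouad's lemma gives the lower bound (see Tsybakov (2009), Chapter 2).

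**Remark 2.2.** Take $k=2$ and $n=r=1$, so that $\tilde F$ is the ordinary convex least squares estimate. For Normal errors and $F\in C^4[0,1]$ satisfying (1.1), Theorem 2.3 gives at every interior point
$$E\tilde F(x)-F(x)=\tfrac13\gamma_2\,\sigma_0^{8/5}\,N^{-4/5}\,\{(F'')^{-3/5}\}''(x)+o(N^{-4/5}).$$
The standard deviation, by contrast, is of order $N^{-2/5}$.

**Remark 2.3.** For known $\beta$, designs with more replication than (1.4) allows can be handled by splitting the subjects as well. Put $w=N^{-1/(2\beta+1)}$ and suppose $m\ge1/w$. If $n\le w^{-2k}$, the proof of Theorem 2.1(c) applies unchanged. Otherwise, form $\lfloor n/n'\rfloor$ separate experiments with $n'=\lfloor w^{-2k}\rfloor$ subjects per dosage, and use $\lceil mw\rceil$ groups in each. Every fit then has $h\asymp w$ and $\delta=O(1)$. By Theorem 2.1(a) and (2.24), the average of all the fits satisfies the bound of Theorem 2.1(c).

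**Remark 2.4.** For quantal responses we have not determined whether the logarithm at $\beta=2k$, or the restriction on $\beta$ in Theorem 2.1(b), is necessary. None of the results applies at the ends of the dose range, or to curves for which $F^{(k)}$ vanishes somewhere.
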